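# Multi-model Online Conformal Prediction with Valid Coverage and Small Sets on Every Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal predictor that chooses among $M$ models should cover at the target rate and keep up with the best model, even when that model changes. The SAMOCP algorithm of Hajihashemi and Shen has pinball regret $O(\sqrt n\ln(MT))$ on intervals of length $n$ within a horizon $T$. Its coverage bound vanishes only if its own weights vary smoothly. We give an algorithm with the optimal pinball regret $O(\sqrt{n\ln(eMT/n)})$ and coverage error $O(\sqrt{\ln(eT/n)/n})$ on every interval, with no assumption on the data or the weights. We then extend strongly adaptive regret to any bounded loss, including set size. Against any candidate whose error count stays within $H\sqrt k$ of its target on windows of every length $k$, both the regret and the learner's own count deviation are $\tilde O((1+H)\sqrt n)$. A lower bound shows that the factor $H$ is necessary and that long-run validity of the candidates is not enough.

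## 1 Introduction

Conformal prediction turns the output of a learning model into a set that contains the true label with probability $1-\alpha$ (Vovk et al., 2005). When the data distribution shifts, the threshold defining this set has to be adjusted online. The model that gives the most informative sets may also change.

Hajihashemi and Shen (2024) address both problems with SAMOCP, which selects a model and a miss coverage probability at each time. Their Theorem 3 bounds the pinball regret on every interval $I$ by $A\sqrt{|I|}+B\ln T\sqrt{|I|}$, where $A$ grows like $\ln M$. Their Theorem 2 bounds the expected coverage error over $[T]$ by $O(T^{1/2-\gamma}+T^{\gamma-1}\beta_\gamma(T))$ for $\gamma\in(1/2,1)$. Here $\beta_\gamma(T)\ge1$ measures how much the algorithm's weights move.

Two gaps remain. First, the coverage bound is never better than $T^{-1/4}$, and nothing guarantees that it vanishes. Second, pinball regret does not measure which model gives small sets. For exchangeable data without ties, the rank of a new score is uniform under every model. A fixed level therefore has the same expected pinball loss for an excellent model and for a useless one. This paper addresses both gaps.

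**Related work:** Gibbs and Candès (2021) obtain long-run coverage on arbitrary data by updating the level online, and Gibbs and Candès (2024) aggregate over step sizes. For one model, Bhatnagar et al. (2023) prove regret $O(\sqrt{|I|\ln T})$ on all intervals, with a coverage bound that also depends on smoothness of the weights. Liu et al. (2026) derive long-run coverage from linearized regret. For several models, Hajihashemi and Shen (2025, 2026) reduce computation through graph feedback, and the 2025 paper also uses set size as a feedback signal. Gasparin and Ramdas (2024) and Hegazy et al. (2025) combine sets by voting or stable selection, at a cost in coverage level.

Set size is harder to control, because validity is a long-term constraint. Sublinear regret against every comparator that is feasible only on average is impossible (Mannor et al., 2009); see also Srinivas (2026) for prediction intervals. Liakopoulos et al. (2019) and Braverman et al. (2025) restrict the comparator's spending pattern and bound regret over the whole horizon. Vaze (2026) bounds dynamic regret for monotone objectives. Yeh et al. (2026) obtain static regret $O(\sqrt{T(v+1)})$ against fixed comparators with at most $v$ errors, which is linear for a predictor that errs at rate $\alpha$. We know of no earlier guarantee of small size regret and valid coverage on all intervals.

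Several of our tools are borrowed:

- Pricing a constraint with a queue is standard (Neely and Yu, 2017), as are exponential potentials for the queue (Sinha and Vaze, 2024).
- Our queue recursion is the two-sided CUSUM of Crosier (1986), and Kapralov and Panigrahy (2011) combine predictors over many time scales.
- The dyadic experts follow Daniely et al. (2015).
- Adding an offset to a level appears in Angelopoulos et al. (2023), and adding the iterates of two learners in Cutkosky (2019).
- Lemma 3 is a discrete estimate in the style of Young (1936).

What is new here is a multi-scale price whose partial sums obey a maximum principle, and whose gains pay for its correlation with any locally valid comparator.

**Contributions.**

**I)** We prove two-sided coverage on every interval, for the realized errors, with no assumptions and no dependence on $M$ (Theorem 1). With the pinball loss, the coverage error over $[T]$ is $O(T^{-1/2})$.

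**II)** We reduce the pinball regret to $O(\sqrt{|I|\ln(eMT/|I|)})$ and show that this rate is optimal (Theorems 2 and 4). Together, I and II strengthen both guarantees of SAMOCP at the same order of computation.

**III)** We prove strongly adaptive regret for any bounded loss, including set size, against locally valid candidates (Theorem 3). The dependence on the candidates' validity is optimal up to logarithmic factors (Theorem 5).

## 2 Preliminaries

At time $t\in[T]$ the learner sees $X_t$, outputs $C_t\subseteq\mathcal Y$, and then sees $Y_t$. Fix $\alpha\in(0,1)$ and define
$$g_t=\mathbb I[Y_t\notin C_t]-\alpha,\qquad G(I)=\sum_{t\in I}g_t,\qquad \Lambda=\frac1{\min(\alpha,1-\alpha)},\qquad \Gamma(n)=\ln\frac{eT}{n}.$$
The coverage error on an interval $I$ is $|G(I)|/|I|$. Note that $\Lambda\ge2$.

Unless stated otherwise, the data sequence is arbitrary and fixed, and $\mathbb E$ averages over the learner's coins. Constants in $O(\cdot)$ depend only on $\alpha$, and $\tilde O(\cdot)$ also hides logarithmic factors. We take $T$ to be a power of two; Remark 1 removes this restriction. A *dyadic interval* is a set $\{ik+1,\dots,(i+1)k\}\subseteq[T]$ with $k$ a power of two.

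**Pinball setting.** This is the setting of SAMOCP. Model $m\in[M]$ supplies sets $C^m_a(X_t)$ that shrink as the level $a\in\mathbb R$ grows. They equal $\mathcal Y$ for $a\le0$ and $\emptyset$ for $a\ge1$. Let $\bar\alpha^m_t=\sup\{a:Y_t\in C_a^m(X_t)\}\in[0,1]$. A learner that chooses model $m$ and level $a$ pays $c_t=L(\bar\alpha_t^m,a)$, where
$$L(\bar\alpha,a)=\max\{(1-\alpha)(a-\bar\alpha),\,-\alpha(a-\bar\alpha)\}.$$
If $g\in\{-\alpha,1-\alpha\}$ is the centered error of the chosen set, then
$$L(\bar\alpha,a)=g\,(a-\bar\alpha),\qquad L(\bar\alpha,u)\ge g\,(u-\bar\alpha)\quad\text{for all }u.\tag{1}$$
The sets $\mathcal Y$ and $\emptyset$ are played as levels $0$ and $1$, so they cost at most $1$.

**General-loss setting.** Candidate $m\in[M]$ is a black box that proposes a set $C_t^m$. Every set has a loss in $[0,1]$, which may depend on $t$, $X_t$ and $Y_t$. The main example is the normalized size $|C|/|\mathcal Y|$. Write $c_t$ for the learner's loss, and $c_t^m$, $g_t^m$, $G^m(I)$ for the quantities of candidate $m$.

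Call candidate $m$ **$H$-valid on $I$** if $|G^m(J)|\le H\sqrt{|J|}$ for every interval $J\subseteq I$. To state bounds for arbitrary candidates, define the excess
$$\Xi^m_H(I)=\sum_{\text{dyadic }J\subseteq I}\big(|G^m(J)|-H\sqrt{|J|}\big)_+ ,$$
which is zero for an $H$-valid candidate. For example, the method of Gibbs and Candès (2021) with step size $\gamma$ keeps its level in $[-\gamma,1+\gamma]$. It therefore satisfies $|G^m(J)|\le\min(|J|,2+1/\gamma)$ and is $\sqrt{2+1/\gamma}$-valid on all data.

## 3 Methodology

Subsection 3.1 constructs a price $\lambda_t$ for errors. Subsection 3.2 selects models by their loss plus the price of their errors. Subsection 3.3 gives lower bounds. All proofs are in Appendix A.

### 3.1 Pricing Errors at All Time Scales

Given a tolerance $H\ge0$, set
$$\sigma=8+24\Lambda H\,\Gamma(1)^{3/2}.$$
Let $\mathcal K$ be the set of powers of two in $[\sigma^2\Lambda^2,T]$. For $k\in\mathcal K$ define
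$$V_k=\sigma\sqrt k,\qquad \varepsilon_k=\sigma/\sqrt k,\qquad \delta_k=k/T,\qquad f_k(q)=\delta_k\sinh(q/V_k).$$
Each scale keeps a signed queue, which starts at $Q_0^k=0$ and leaks toward zero:
$$Q_t^k=\operatorname{sign}(Q^k_{t-1}+g_t)\,\big(|Q^k_{t-1}+g_t|-\varepsilon_k\big)_+ .\tag{2}$$
The price is
$$\lambda_t=\sum_{k\in\mathcal K}\mu_t^k,\qquad \mu_t^k=f_k(Q_{t-1}^k),\tag{3}$$
and it is zero if $\mathcal K$ is empty.

When the price is extreme, the learner will correct its error count with a trivial set. It does so with probability $\rho(\lambda_t)$, where
$$\rho(\lambda)=\min\{1,(|\lambda|/\Lambda-1)_+\},\qquad \phi(\lambda)=(1-\rho(\lambda))\lambda .$$
The function $\phi$ is $2$-Lipschitz and $|\phi|\le\Lambda$.

The next three lemmas hold for every sequence $g_t\in[-1,1]$ that satisfies
$$\lambda_t\ge2\Lambda\ \Rightarrow\ g_t\le-1/\Lambda,\qquad \lambda_t\le-2\Lambda\ \Rightarrow\ g_t\ge1/\Lambda.\tag{4}$$

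Condition (4) involves only the total price, so large contributions from different scales could in principle cancel. The first lemma rules this out.

**Lemma 1.** For all $t$ and all $k\in\mathcal K$, $\big|\sum_{j\in\mathcal K,\,j\ge k}f_j(Q_t^j)\big|\le3\Lambda$. Moreover, every interval $I$ of length $n$ satisfies $|G(I)|\le5\Lambda\sigma\sqrt{n\Gamma(n)}$.

The second lemma shows that on any interval the price collects a surplus, up to a small boundary term. The surplus is measured by
$$\mathcal E(I)=\sum_{t\in I}\sum_{k\in\mathcal K}\varepsilon_k|\mu_t^k| .$$

**Lemma 2.** Every interval $I$ of length $n$ satisfies
$$\sum_{t\in I}\lambda_tg_t\ge\tfrac12\mathcal E(I)-40\Lambda^2\sigma\sqrt{n\Gamma(n)}.$$

A valid candidate may happen to err exactly when the price is high. The third lemma shows that the same surplus covers this effect.

**Lemma 3.** For every dyadic interval $J$ and every candidate $m$,
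$$\sum_{t\in J}\phi(\lambda_t)g_t^m\le\tfrac12\mathcal E(J)+3\sigma\sqrt{|J|}+\Lambda\,\Xi_H^m(J).$$

### 3.2 Multi-model Conformal Prediction in Dynamic Environments

There is one expert $(J,m)$ for each dyadic interval $J$ and each $m\in[M]$. It is active at the times $t\in J$. Let
$$\kappa_J=\ln(2MT^2/|J|^2),\qquad \eta_J=\min\{1/2,\sqrt{\kappa_J/|J|}\}.$$

**Algorithm 1 (Priced Multi-model Online Conformal Prediction).** Initialize the weights $w^{J,m}=(|J|/T)^2/M$ and the levels $b^{J,m}=\alpha$. For $t\in[T]$:

1. Compute $\lambda_t$ by (3) and put $\rho_t=\rho(\lambda_t)$.
2. Each active expert makes a proposal. In the general-loss setting, $(J,m)$ proposes $C_t^m$. In the pinball setting, it proposes model $m$ at level $b^{J,m}-\lambda_t$.
3. With probability $\rho_t$, output $\mathcal Y$ if $\lambda_t>0$ and $\emptyset$ if $\lambda_t<0$. Otherwise, draw an active expert with probability $p_t^{J,m}\propto\eta_Jw^{J,m}$ and output its proposal.
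4. Observe $Y_t$. Let $c_t^{J,m}$ and $g_t^{J,m}$ be the loss and centered error of each proposal, and set
$$z_t^{J,m}=(1-\rho_t)\big(c_t^{J,m}+\lambda_tg_t^{J,m}\big),\qquad \bar z_t=\sum_{(J,m)\text{ active}}p_t^{J,m}z_t^{J,m}.$$
5. Multiply each active weight by $1+\eta_J(\bar z_t-z_t^{J,m})/(2\Lambda)$. In the pinball setting, also replace each active level by the projection onto $[0,1]$ of $b^{J,m}-(1-\rho_t)g_t^{J,m}/\sqrt{|J|}$.
6. Update the queues by (2).

Each round takes $O(M\log T)$ arithmetic operations. The losses of the trivial sets in step 3 are included in all regret bounds below.

**Theorem 1 (coverage).** In both settings, for every data sequence, every outcome of the coins and every interval $I\subseteq[T]$,
$$\Big|\frac1{|I|}\sum_{t\in I}\mathbb I[Y_t\notin C_t]-\alpha\Big|\le5\Lambda\sigma\sqrt{\frac{\ln(eT/|I|)}{|I|}} .$$

In the pinball setting we take $H=0$, so $\sigma=8$. The coverage error over $[T]$ is then at most $40\Lambda/\sqrt T$.

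**Theorem 2 (pinball regret).** In the pinball setting with $H=0$, every interval $I$ satisfies
$$\mathbb E\sum_{t\in I}c_t-\min_{m\in[M],\,u\in\mathbb R}\sum_{t\in I}L(\bar\alpha_t^m,u)\le O\Big(\sqrt{|I|\ln(eMT/|I|)}\Big).$$

**Theorem 3 (any loss).** In the general-loss setting, every interval $I$ and every candidate $m$ satisfy
$$\mathbb E\sum_{t\in I}(c_t-c_t^m)\le O\Big(\big(1+H\ln^{3/2}(eT)\big)\sqrt{|I|\ln(eT/|I|)}+\sqrt{|I|\ln M}\Big)+\Lambda\,\Xi^m_H(I).$$
Suppose instead that the data are random and independent of the coins. Let $\pi_t^m$ be the conditional probability that candidate $m$ errs at time $t$, given the past data. Then the bound also holds in expectation over the data, with the last term replaced by $\Lambda\sum_{t\in I}\mathbb E|\pi_t^m-\alpha|$.

Only the comparator has to be valid, and only on $I$. The other candidates may be arbitrary. Valid candidates can also be built from any models, which gives the following guarantees for set size.

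**Corollary 1.** Let $\mathcal Y$ be finite, let the loss be $|C|/|\mathcal Y|$, and let $I$ have length $n$.

(a) Calibrate each model separately with the pinball version of Algorithm 1. Use the $M$ outputs as candidates, with $H=40\Lambda\sqrt{\ln(eT)}$. On every data sequence, the expected size regret on $I$ against the best of these candidates is
$$O\big(\sqrt{n\ln M}+\ln^2(eT)\sqrt{n\Gamma(n)}\big).$$

(b) Take $H=0$. As candidates, use the $MT$ standard conformal predictors given by a model and a starting time for its calibration data. Suppose the data on $I$ are i.i.d., independent of earlier data, and have continuously distributed scores. Then the expected size regret on $I$, against any model calibrated from the start of $I$, is $O(\sqrt{n\ln(eMT)})$.

In both cases the coverage bound of Theorem 1 holds on all intervals.

**Remark 1 (unknown horizon).** Restart the algorithm on the epochs $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$. An interval $I$ meets at most two epochs partially, and the bounds for the epochs inside $I$ form a geometric series. Theorems 1–3 therefore hold, up to constants, with $T$ replaced by the right endpoint of $I$.

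### 3.3 Lower Bounds

The rate in Theorem 2 cannot be improved by any algorithm that has optimal regret over the whole horizon.

**Theorem 4.** Let $\ln(eMT/n)\le n\le T$. Suppose that on every instance of the pinball setting an algorithm has expected regret at most $r$ on each interval of length $n$, and at most $\beta\sqrt{T\ln(eM)}$ on $[T]$. Then $r\ge c\sqrt{n\ln(eMT/n)}$, where $c>0$ depends only on $\alpha$ and $\beta$.

The next theorem concerns set size, and it allows the learner to output any set.

**Theorem 5.** Let $2n$ divide $T$, and let $1\le H\le1+\sqrt n/\Lambda$. There is a problem with two labels, loss $|C|/2$ and two candidates, the first $1$-valid and the second $H$-valid on $[T]$, with the following property. Suppose that for every label sequence of the problem an algorithm has

- expected regret at most $r$ against the first candidate on each interval of length $n$,
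- expected regret at most $R$ against the second candidate on $[T]$, and
- $\mathbb E\,G([T])\le V$.

Then
$$r\ge\frac{(H-1)\sqrt n}{2}-1-\frac{2n(R+V+1)}{T}.$$

This has three consequences.

1. *The factor $H$ is necessary.* If $R+V=\tilde O(H\sqrt T)$, $H\ge5$ and $n\le T^{0.9}$, then $r=\Omega(H\sqrt n)$ for large $T$.
2. *Long-run validity is not enough.* Take $n=\sqrt T$ and $H=1+\sqrt n/\Lambda$. In the construction, both candidates then have $|G^m(I)|=O(\sqrt T)$ on every interval. Yet $r=o(n)$ forces $R+V=\Omega(T)$.
3. *The tolerance must be an input.* The same choice shows that no algorithm with vanishing coverage error has regret $\tilde O(H_m\sqrt{|I|})$ against all candidates at once, where $H_m$ is the validity constant of candidate $m$.

## Conclusion

One multi-scale price gives multi-model conformal prediction unconditional coverage on every interval. It is compatible with optimal strongly adaptive pinball regret, and it extends strongly adaptive regret to set size and other bounded losses.

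The results have limits. For set size, the upper and lower bounds differ by logarithmic factors, which we have not determined. Validity of a candidate is two-sided, so a candidate that over-covers substantially incurs an excess term. The loss is an input, so Theorems 2 and 3 describe separate runs. The constants are not optimized, and we report no experiments.

## A Proofs

We use the following facts throughout. For $k\in\mathcal K$,
$$\varepsilon_k\le1/\Lambda,\qquad V_k\ge64\Lambda,\qquad V_k\varepsilon_k=\sigma^2\ge64 .$$
By (2),
$$Q_t^k=Q_{t-1}^k+g_t-\zeta_t^k\quad\text{with}\quad|\zeta_t^k|\le\varepsilon_k,\tag{5}$$
so a queue moves by at most $2$ per round. Since $\cosh\le1+|\sinh|$ and $e^{2/V_k}\le2$,
$$0\le f_k'(q')\le2\,(\delta_k+|f_k(q)|)/V_k\qquad\text{whenever }|q'-q|\le2.\tag{6}$$
A geometric series with ratio $2^{-1/2}$ is at most four times its largest term. In particular,
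$$n\sum_{k\in\mathcal K}\varepsilon_k\delta_k\le4\sigma n/\sqrt T\le4\sigma\sqrt n\qquad(n\le T).\tag{7}$$

### A.1 Proof of Lemma 1 and Theorem 1

Put $A_t^k=\sum_{j\in\mathcal K,\,j\ge k}f_j(Q_t^j)$. We show $|A_t^k|\le3\Lambda$ by induction on $t$. The claim is clear for $t=0$. Assume it at all times before $t$. Taking differences of consecutive partial sums gives $|f_k(Q_{t-1}^k)|\le6\Lambda$. We prove the upper bound; the lower bound is symmetric.

*The full sum.* The sum over all scales is $\lambda_{t+1}$. If $\lambda_t\ge2\Lambda$, then (4) gives $g_t\le-1/\Lambda\le-\varepsilon_k$ for every $k$. By (5) no queue increases, so $\lambda_{t+1}\le\lambda_t\le3\Lambda$. If $\lambda_t<2\Lambda$, then (6) gives
$$\lambda_{t+1}\le2\Lambda+\sum_k\frac{4(1+6\Lambda)}{V_k}\le2\Lambda+26\Lambda\cdot\frac4{64\Lambda}\le3\Lambda .$$

*The partial sums.* Fix $k$. If $Q_t^j\ge0$ for all $j<k$, then $A_t^k\le\lambda_{t+1}\le3\Lambda$.

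Otherwise, choose $j<k$ with $Q_t^j<0$, and let $s<t$ be the last time at which $Q_s^j\ge0$. For $s<\tau\le t$ we have $Q_\tau^j<0$, so (2) gives exactly $Q_\tau^j-Q_{\tau-1}^j=g_\tau+\varepsilon_j$. For every $i\ge k$, (5) gives $Q_\tau^i-Q_{\tau-1}^i\le g_\tau+\varepsilon_i\le g_\tau+\varepsilon_j$. Summing over $\tau$,
$$Q_t^i-Q_s^i\le Q_t^j-Q_s^j<0 .$$
Each $f_i$ is increasing, so $A_t^k\le A_s^k\le3\Lambda$. This completes the induction.

*Coverage.* We now have $|f_k(Q_t^k)|\le6\Lambda$ at all times. Hence $|Q_t^k|\le V_k\ln(13\Lambda T/k)$, and summing (5) over $I$ gives
$$|G(I)|\le2V_k\ln(13\Lambda T/k)+\varepsilon_kn\qquad(k\in\mathcal K).$$
Write $\Gamma=\Gamma(n)\ge1$. If $n/\Gamma<2\sigma^2\Lambda^2$, then $|G(I)|\le n\le\sqrt2\Lambda\sigma\sqrt{n\Gamma}$, and we are done.

Otherwise, the power of two $k\in(n/(2\Gamma),n/\Gamma]$ belongs to $\mathcal K$. Using $\ln\Gamma\le\Gamma-1$ and $\ln(T/n)=\Gamma-1$,
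$$\ln(13\Lambda T/k)\le\ln(26\Lambda)-2+2\Gamma\le\Lambda+2\Gamma\le2\Lambda\Gamma .$$
Therefore $|G(I)|\le(4\Lambda+\sqrt2)\sigma\sqrt{n\Gamma}\le5\Lambda\sigma\sqrt{n\Gamma}$, which proves Lemma 1.

In Algorithm 1, $\lambda_t\ge2\Lambda$ forces $C_t=\mathcal Y$ and $g_t=-\alpha$. Likewise, $\lambda_t\le-2\Lambda$ forces $C_t=\emptyset$ and $g_t=1-\alpha$. So (4) always holds, and Theorem 1 follows. ∎

### A.2 Proof of Lemma 2

Let $F_k(q)=\delta_kV_k(\cosh(q/V_k)-1)$. This function is convex, with $F_k'=f_k$ and $0\le F_k\le V_k|f_k|$.

Fix $k$ and drop it from the notation. Taylor's theorem, (5) and (6) give
$$F(Q_t)-F(Q_{t-1})\le\mu_t(g_t-\zeta_t)+\frac{4(\delta+|\mu_t|)}V\le\mu_tg_t-\mu_t\zeta_t+\frac{\varepsilon(\delta+|\mu_t|)}{16}.$$
If $|Q_{t-1}|\ge2$, then $\zeta_t=\varepsilon\operatorname{sign}(Q_{t-1})$, so $-\mu_t\zeta_t=-\varepsilon|\mu_t|$. If $|Q_{t-1}|<2$, then $|\mu_t|\le\delta/4$, so $-\mu_t\zeta_t\le\varepsilon|\mu_t|\le-\varepsilon|\mu_t|+\varepsilon\delta/2$. In both cases,
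$$\mu_tg_t\ge F(Q_t)-F(Q_{t-1})+\tfrac12\varepsilon|\mu_t|-\varepsilon\delta .$$
Sum over all scales and over $I=\{s+1,\dots,s+n\}$. By (7),
$$\sum_{t\in I}\lambda_tg_t\ge\tfrac12\mathcal E(I)-4\sigma\sqrt n+\sum_{k\in\mathcal K}\big(F_k(Q^k_{s+n})-F_k(Q_s^k)\big).$$

For $k\le n$, the summand is at least $-F_k(Q_s^k)\ge-6\Lambda V_k$. These scales contribute at least $-24\Lambda\sigma\sqrt n$ in total.

For $k>n$, convexity and (5) bound the summand below by
$$f_k(Q_s^k)(Q^k_{s+n}-Q^k_s)\ge f_k(Q_s^k)\,G(I)-6\Lambda\varepsilon_kn .$$
By the partial-sum bound of Lemma 1, these scales contribute at least $-3\Lambda|G(I)|-24\Lambda\sigma\sqrt n$.

Finally, insert the bound on $|G(I)|$ from Lemma 1 and use $4+48\Lambda+15\Lambda^2\le40\Lambda^2$. ∎

### A.3 Proof of Lemma 3

For an interval $P$, let $\bar\phi_P$ be the average of $\phi(\lambda_t)$ over $P$. Let $P^-$ and $P^+$ denote the two halves of $P$. Writing $\phi(\lambda_t)$ as a telescoping sum of averages over the dyadic intervals that contain $t$, we get
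$$\sum_{t\in J}\phi(\lambda_t)g_t^m=\bar\phi_J\,G^m(J)+\sum_{\substack{\text{dyadic }P\subseteq J\\|P|\ge2}}(\bar\phi_{P^-}-\bar\phi_{P^+})\,\frac{G^m(P^-)-G^m(P^+)}2 .$$
For each dyadic $P$, bound $|G^m(P)|$ by $H\sqrt{|P|}$ plus its excess. Since $|\phi|\le\Lambda$, the excesses contribute at most $\Lambda\Xi_H^m(J)$.

For a power of two $d<|J|$, pair each $t$ in the left half of a dyadic $P\subseteq J$ of length $2d$ with $t+d$. These pairs partition $J$. Define
$$W_{k,d}=\sum_{\text{pairs}}|\mu^k_{t+d}-\mu_t^k|,\qquad S_k=\sum_{t\in J}(\delta_k+|\mu_t^k|).$$
Because $\phi$ is $2$-Lipschitz,
$$\sum_{t\in J}\phi(\lambda_t)g_t^m\le\Lambda H\sqrt{|J|}+\Lambda\Xi^m_H(J)+2H\sum_{k\in\mathcal K}\sum_d\frac{W_{k,d}}{\sqrt d}.\tag{8}$$

For $d>k$ we use the trivial bound $W_{k,d}\le S_k$.

For $d\le k$, Lemma 1 and (5) show that in $d$ rounds the queue $Q^k$ moves by at most
$$5\Lambda\sigma\sqrt{d\,\Gamma(1)}+\varepsilon_kd\le6\Lambda\sigma\sqrt{d\,\Gamma(1)} .$$
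Convexity of $\cosh$ gives
$$|\sinh u-\sinh v|\le\tfrac12|u-v|(\cosh u+\cosh v)\le\tfrac12|u-v|\,(2+|\sinh u|+|\sinh v|).$$
Hence $W_{k,d}\le3\Lambda\sqrt{d\,\Gamma(1)/k}\;S_k$.

There are at most $\log_2T\le\frac32\Gamma(1)$ values of $d$, and the sum of $d^{-1/2}$ over powers of two $d>k$ is at most $3/\sqrt k$. Therefore
$$2H\sum_d\frac{W_{k,d}}{\sqrt d}\le2H\,\frac{\frac92\Lambda\Gamma(1)^{3/2}+3}{\sqrt k}\,S_k\le\frac{12\Lambda H\,\Gamma(1)^{3/2}}{\sqrt k}\,S_k\le\frac{\varepsilon_k}2S_k ,$$
where the last step uses the definition of $\sigma$. By (7), $\sum_k\varepsilon_kS_k\le\mathcal E(J)+4\sigma\sqrt{|J|}$. Substituting into (8) and using $\Lambda H\le\sigma$ proves the lemma. ∎

### A.4 Proof of Theorems 2 and 3

**Step 1: regret to one expert.** In the general-loss setting, two values $z_t^{J,m}$ at the same time differ by at most $1+|\phi(\lambda_t)|\le2\Lambda$.

In the pinball setting, let $b_t^{J,m}$ be the expert's level at time $t$. The price cancels by (1):
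$$z_t^{J,m}=(1-\rho_t)\,g_t^{J,m}\,(b_t^{J,m}-\lambda_t-\bar\alpha_t^m+\lambda_t)=(1-\rho_t)\,g_t^{J,m}\,(b_t^{J,m}-\bar\alpha_t^m).\tag{9}$$
This lies in $[-1,1]$. So in both settings $r_t^{J,m}=(\bar z_t-z_t^{J,m})/(2\Lambda)$ lies in $[-1,1]$.

The choice of $p_t$ makes $\sum\eta_Jw^{J,m}r_t^{J,m}=0$, where the sum is over active experts. The total weight of all experts, active or not, is therefore constant. Initially it is $\sum_k(T/k)(k/T)^2\le2$, with $k$ ranging over powers of two up to $T$. Weights stay positive, so no weight ever exceeds $2$.

Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $\sum_{t\in J}r_t^{J,m}\le\kappa_J/\eta_J+\eta_J|J|$. If $\eta_J<1/2$, the right side equals $2\sqrt{|J|\kappa_J}$. If $\eta_J=1/2$, the trivial bound $|J|$ is already at most $2\sqrt{|J|\kappa_J}$. Hence
$$\sum_{t\in J}(\bar z_t-z_t^{J,m})\le4\Lambda\sqrt{|J|\kappa_J}.\tag{10}$$

**Step 2: the trivial sets pay for themselves.** If $\rho_t>0$, then $|\lambda_t|>\Lambda$. The trivial set then has $c_t\le1$ and $\lambda_tg_t\le-|\lambda_t|/\Lambda\le-1$, so $c_t+\lambda_tg_t\le0$. Averaging over the coins of round $t$ gives
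$$\mathbb E[c_t+\lambda_tg_t\mid\text{earlier coins}]\le\bar z_t.\tag{11}$$

**Step 3: arbitrary intervals.** Let $n=|I|$, and let $\mathcal P$ be the partition of $I$ into maximal dyadic intervals. It has at most two intervals of each length, and its distinct lengths, in decreasing order, are at most $n,n/2,n/4,\dots$.

We have $\kappa_J\le2\ln(eMT/|J|)$, and $x\ln(eMT/x)$ is increasing on $(0,T]$. Thus
$$\sum_{J\in\mathcal P}\sqrt{|J|\kappa_J}\le2\sum_{i\ge0}\sqrt{2n2^{-i}\big(\ln(eMT/n)+i\big)}=O\big(\sqrt{n\ln(eMT/n)}\big).$$
Similarly, $\sum_{J\in\mathcal P}\sqrt{|J|}\le8\sqrt n$. Combining (10), (11) and Lemma 2, we find for every $m$ that
$$\mathbb E\sum_{t\in I}c_t\le\mathbb E\Big[\sum_{J\in\mathcal P}\sum_{t\in J}z_t^{J,m}-\tfrac12\mathcal E(I)\Big]+O\big(\sigma\sqrt{n\Gamma(n)}+\sqrt{n\ln M}\big).\tag{12}$$

**Step 4: Theorem 2.** We may assume $u\in[0,1]$, since clipping $u$ does not increase its loss. By (9), (1) and $L\ge0$,
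$$z_t^{J,m}\le L(\bar\alpha_t^m,u)+(1-\rho_t)g_t^{J,m}(b_t^{J,m}-u).$$
The level $b^{J,m}$ follows projected gradient descent on $[0,1]$ with step size $|J|^{-1/2}$ and gradients $(1-\rho_t)g_t^{J,m}\in[-1,1]$. So the last term sums over $J$ to at most $\frac12\sqrt{|J|}+\frac12\sqrt{|J|}$. Substitute this into (12), and use $\sigma=8$ and $\mathcal E(I)\ge0$.

**Step 5: Theorem 3.** Here
$$z_t^{J,m}=(1-\rho_t)c_t^m+\phi(\lambda_t)g_t^m\le c_t^m+\phi(\lambda_t)g_t^m .$$
Summing Lemma 3 over $\mathcal P$ gives
$$\sum_{t\in I}\phi(\lambda_t)g_t^m\le\tfrac12\mathcal E(I)+24\sigma\sqrt n+\Lambda\Xi_H^m(I).$$
The surplus terms cancel in (12), which proves the first claim.

For random data, average (12) over the data and drop $-\frac12\mathcal E(I)$. The price $\lambda_t$ depends only on past data and coins. Hence
$$\mathbb E[\phi(\lambda_t)g_t^m]=\mathbb E[\phi(\lambda_t)(\pi_t^m-\alpha)]\le\Lambda\,\mathbb E|\pi_t^m-\alpha| ,$$
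which proves the second claim. ∎

### A.5 Proof of Corollary 1

(a) By Theorem 1 with $\sigma=8$, every candidate is $H$-valid on $[T]$ for every outcome of its coins. Condition on those coins and apply Theorem 3.

(b) At the $i$th time of $I$, the comparator's threshold is the $j$th smallest of $i-1$ scores, where $j=\lceil i(1-\alpha)\rceil$. If $j=i$, it outputs $\mathcal Y$, so $\pi_t^m=0$, and $\alpha<1/i$. Otherwise $\pi_t^m$ has the $\mathrm{Beta}(i-j,j)$ distribution, whose mean is within $1/i$ of $\alpha$ and whose variance is at most $1/(4i)$.

In both cases $\mathbb E|\pi_t^m-\alpha|\le2/\sqrt i$, and these terms sum to at most $4\sqrt n$. Apply the second claim of Theorem 3 with $MT$ candidates. ∎

### A.6 Proof of Theorem 4

Let $\mathcal Y=\{0,1\}^M$ and $C_a^m=\{y:y_m=1\}$ for $0<a<1$. Then $\bar\alpha_t^m$ is the $m$th bit of $Y_t$. We may assume that the learner's level $a_t$ lies in $[0,1]$. If a bit is zero with probability $\theta$, the expected loss of level $a$ is
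$$(1-\theta)\alpha+(\theta-\alpha)a.\tag{13}$$

*Dependence on $M$.* Draw all bits independently with $\theta=\alpha$. The learner's expected loss over $n$ rounds is $\alpha(1-\alpha)n$. Let $Z_m$ count the zeros of model $m$. Its levels $1$ and $0$ have total losses $(1-\alpha)Z_m$ and $\alpha(n-Z_m)$. Hence
$$r\ge\Lambda^{-1}\,\mathbb E\max_m|Z_m-\alpha n|\ge c_0\sqrt{n\ln(eM)}.\tag{14}$$
The last step is the standard lower bound for the maximal deviation of $M$ independent binomial variables. It holds for $\ln(eM)\le n$, with $c_0>0$ depending only on $\alpha$.

*Dependence on $T/n$.* If $r\ge n/(8\Lambda)$, the theorem follows from $n\ge\ln(eMT/n)$. Otherwise put $\Delta=4r/n\le1/(2\Lambda)$, and make all $M$ bits equal.

Under $\mathbb P$, the rounds are independent with $\theta=\alpha+\Delta$. Fix a block $B$ of $n$ consecutive rounds, and let $\mathbb Q$ agree with $\mathbb P$ except that $\theta=\alpha-\Delta$ on $B$. Comparing with level $1$ on $B$ and using (13) gives
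$$\mathbb E_{\mathbb Q}\sum_{t\in B}(1-a_t)\le r/\Delta=n/4 .$$
So the event $A=\{\sum_{t\in B}a_t\ge n/2\}$ has $\mathbb Q(A)\ge1/2$.

Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le16\Lambda n\Delta^2=256\Lambda r^2/n$. The data-processing inequality gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(A)\ln(1/\mathbb P(A))-\ln2$. Therefore
$$\mathbb P(A)\ge\tfrac14e^{-512\Lambda r^2/n}.$$
Under $\mathbb P$, the expected regret to level $0$ is $\Delta\sum_t\mathbb Ea_t$. Summing over at least $T/(2n)$ disjoint blocks,
$$\beta\sqrt{T\ln(eM)}\ge\frac{Tr}{4n}\,e^{-512\Lambda r^2/n}.$$
Since $r\ge c_0\sqrt n$, this gives
$$512\Lambda r^2/n\ge\tfrac12\ln(T/n)-\tfrac12\ln\ln(eM)-\ln(4\beta/c_0).$$
By (14), the two subtracted terms are at most a constant multiple of $r^2/n$. So $r^2\ge c'n\ln(T/n)$, with $c'>0$ depending only on $\alpha$ and $\beta$. Combining this with (14) finishes the proof. ∎

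### A.7 Proof of Theorem 5

Let $\mathcal Y=\{1,2\}$. Split $[T]$ into blocks of length $n$ that are alternately easy and hard, starting with an easy one. On easy rounds the label is $1$, and we put $\nu_t=1/2$. On hard rounds the label is uniform and independent of the past, and we put $\nu_t=1$. Any set chosen before the label is revealed satisfies
$$\mathbb E|C_t|/2\ge\nu_t\,\mathbb P(Y_t\in C_t).$$

Each candidate outputs either the support of the label or $\emptyset$, following a fixed schedule. It therefore attains equality above. Write $\bar g_t=\mathbb Eg_t$ and $\bar G(I)=\sum_{t\in I}\bar g_t$, now also averaging over the labels. The expected regret to candidate $m$ on $I$ is at least
$$\sum_{t\in I}\nu_t(g_t^m-\bar g_t).\tag{15}$$

*The schedules.* Put $D=(H-1)\sqrt n\le n/\Lambda$. Let $h(t)$ rise linearly from $0$ to $D$ on each easy block, and fall linearly back to $0$ on each hard block. By time $t$, the first candidate has made $\lfloor\alpha t\rfloor$ errors and the second has made $\lfloor\alpha t-h(t)\rfloor$. The slope of $h$ is at most $\min(\alpha,1-\alpha)$ in absolute value, so both counts increase by $0$ or $1$ in each round.

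For every interval $J$ we have $|G^1(J)|\le1$ and
$$|G^2(J)|\le D\min(1,|J|/n)+1\le H\sqrt{|J|}.$$
So the candidates have the stated validity.

*The bound.* On an easy block $B$, (15) with $m=1$ gives $\bar G(B)\ge-2r-1$. Also $G^2(B)\le-D+1$. There are $T/(2n)$ easy blocks, so (15) with $m=2$ and $I=[T]$ gives
$$R\ge G^2([T])-\bar G([T])+\frac12\sum_{B\text{ easy}}\big(\bar G(B)-G^2(B)\big)\ge-1-V+\frac T{4n}(D-2r-2).$$
Rearranging proves the theorem. ∎
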